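# Robust Maximum Capture under Multinomial Logit with Uncertain Zonal Scales: The Approximation Threshold Is 1/2 Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the cardinality-constrained maximum capture problem under the multinomial logit (MNL) model with one competing alternative. In each customer zone separately, the logit scale is only known to lie in an interval. This is a one-parameter case of the robust model of Dam, Ta and Mai, for which submodularity and a $(1-1/e)$ greedy guarantee have been claimed. We show that both claims fail, and we find the constants that replace them. For arbitrary intervals and every fixed $\epsilon>0$, a randomized polynomial-time algorithm achieves the ratio $1/2-\epsilon$, and the ratio $1/2+\epsilon$ is NP-hard. The worst-case ratio of the greedy heuristic is exactly $\frac34(1-e^{-2/3})\approx0.365$. The ratio $1-1/e$ is already NP-hard when the scales are known up to a factor of eight. More generally, if a fixed brand constant gives a new facility the share $s\le1/2$ against an otherwise equal competitor, the threshold is $s$.

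**Keywords:** Facilities planning and design, maximum capture, robust optimization, logit scale, hardness of approximation, correlation gap

## 1 Introduction

In the maximum capture problem (MCP), a firm opens a limited number of facilities to attract as many customers as possible from a competitor (Benati and Hansen, 2002). Under a logit model, the utility of a facility is typically $-\beta$ times its distance. The scale $\beta$ determines how customers behave. When it is small they choose almost at random, and when it is large they go to the nearest facility. Standard test instances are generated for several values of $\beta$ (Freire et al., 2016; Ljubić and Moreno, 2018), and it is natural to ask for locations that do well over a whole range of values.

Dam et al. (2023) introduced a robust MCP that covers this question. In their model, the utilities of each zone vary in a convex set, and the firm maximizes the worst-case captured demand. They state that this objective is submodular under every generalized extreme value (GEV) model, so that the greedy heuristic achieves $1-1/e$. This statement is incorrect. We determine the best guarantee that is available when the only uncertain quantity is the MNL scale of each zone.

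**Our contributions:** All results concern the MNL model with one competing alternative, independent scale intervals across zones, and a cardinality constraint. Let $s\le1/2$ be the share that one new facility wins against an equally distant competitor. In the absence of a brand effect, $s=1/2$.

1. It is NP-hard to achieve the ratio $s+\epsilon$, even if all zones have the same interval $[1,\rho]$, where $\rho$ depends only on $s$ and $\epsilon$. For $s=1/2$, the interval $[1,8]$ already rules out $1-1/e$ (Theorem 1 and Corollary 1).
2. Replacing a random set of locations by independent choices with the same marginals retains a fraction $s$ of the expected worst-case demand, whatever the intervals (Theorem 2). This gives a randomized $(s-\epsilon)$-approximation for fixed $s$ and $\epsilon$ (Theorem 3), so the hardness bound is tight.
3. For $s=1/2$, the worst-case ratio of the greedy heuristic over all intervals is $\frac34(1-e^{-2/3})$ (Theorem 4).

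The main difficulty lies in the second result. Independent rounding suffers two losses. It separates locations that complement each other, which can cost a factor $s$. It also leaves some zones uncovered, which can cost a factor $1-1/e$. We show that the two losses together never cost more than the factor $s$.

**Literature review:** The deterministic MCP is submodular under MNL (Benati and Hansen, 2002) and under GEV models (Dam et al., 2022), so the bound of Nemhauser et al. (1978) applies to it. Le et al. (2024) prove that solving it exactly under MNL is NP-hard with two zones. Maximizing the minimum of several submodular functions is inapproximable in general (Krause et al., 2008), but that result does not restrict the scenarios to a one-parameter logit family. The closest work is Dam et al. (2023). We use their observation that the robust MNL objective is monotone and concave, which our counterexample does not affect. We know of no earlier tight bound for scale uncertainty.

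Theorem 2 bounds a correlation gap in the sense of Agrawal et al. (2012). Its proof uses Poisson clocks, as Calinescu et al. (2007) do for submodular functions, and a comparison between Bernoulli and Poisson variables, as in Barman et al. (2021). Since submodularity is unavailable, we run the clocks in a particular order and follow a different potential. Our reduction adapts the covering reduction of Feige (1998) and hides questions among dummy coordinates, an idea of Feige and Kilian (2000). Our linear program is a configuration program (see Fleischer et al., 2011), written compactly through dynamic programming (Martin et al., 1990).

**Paper outline:** Section 2 describes the model and the failure of submodularity. Section 3 contains the hardness result and the matching correlation gap. Section 4 analyzes the two algorithms, and Section 5 concludes. Three lemmas are proved in the appendix.

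**Notation:** Vectors are in boldface, $\mathbf e^j$ is the $j$-th unit vector, and $[m]=\{1,\dots,m\}$. We identify a set $S$ with its indicator vector $\mathbf 1_S$. Throughout, $h(t)=t/(1+t)$. This function is increasing, concave and subadditive on $[0,\infty)$.

## 2 Background: Robust MCP under Scale Uncertainty

### 2.1 The Model

There are $m$ candidate locations and a set $I$ of zones with demands $q_i\ge0$. The competitor's utility is normalized to zero. In zone $i$, the utilities of the locations lie in the segment

$$\mathcal V_i=\left\{(\alpha+\beta u_{ij})_{j\in[m]}\ :\ \beta_i^-\le\beta\le\beta_i^+\right\},\qquad 0\le\beta_i^-\le\beta_i^+ .$$

Here $u_{ij}$ is the advantage of location $j$ over the competitor, for example a difference $d_{i0}-d_{ij}$ of distances. The fixed rational number $\alpha\le0$ is a brand constant. We put

$$a=e^\alpha\in(0,1],\qquad s=h(a)\in(0,1/2].$$

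The basic case is $\alpha=0$, where $a=1$ and $s=1/2$. In the terminology of Dam et al. (2023, Section 5.1), $\mathcal V_i$ is generated by two customer types with unrestricted proportions.

For $\mathbf z\in\mathbb R_+^m$, let

$$\phi_i(\mathbf z)=\min_{\beta\in[\beta_i^-,\beta_i^+]}\ \sum_{j\in[m]}z_je^{\beta u_{ij}},\qquad f_i(\mathbf z)=h\big(a\phi_i(\mathbf z)\big).$$

Thus $f_i(S)$ is the worst-case share of zone $i$ captured by $S$. Given an integer $C\in[m]$, the problem is

$$\mathrm{OPT}=\max_{|S|\le C}\Big\{f^{\rm WC}(S)=\sum_{i\in I}q_if_i(S)\Big\}.\tag{RMCP}$$

All data are rational. As a minimum of nonnegative linear forms, $\phi_i$ is nondecreasing, concave and superadditive. Hence $f_i$ is nondecreasing and concave.

### 2.2 Near and Far Locations

When discussing one zone, we drop the index $i$ and write $Y_j(\beta)=e^{\beta u_j}$. Location $j$ is *near* if $u_j\ge0$, and *far* otherwise. For a near location, $Y_j$ is nondecreasing and at least 1. For a far location, it is nonincreasing and at most 1. The two kinds protect against opposite ends of the interval, so they can be complements.

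**Proposition 1 (Scale uncertainty destroys submodularity).** *The function $f^{\rm WC}$ need not be submodular, even with one zone, two locations and $a=1$.*

**Proof.** Take $\mathbf u=(1,-1)$ and $\beta\in[0,2]$. Then $f(\emptyset)=0$, $f(\{1\})=1/2$ and $f(\{2\})=1/(1+e^2)<1/6$, whereas $f(\{1,2\})=2/3$. ∎

This contradicts Theorem 2 of Dam et al. (2023). The error is in the second identity of their Lemma 1, which takes second derivatives of $\phi$ with the minimizer held fixed. Under MNL, that identity gives zero. In the example, however, $\phi(\mathbf z)=2\sqrt{z_1z_2}$ for $1<z_2/z_1<e^4$, and the mixed derivative is positive.

The following weaker structure does hold.

**Lemma 1 (Increments of near and far locations).** *Let $\mathbf z\in\mathbb R^m_+$ and $d_j=\phi(\mathbf z+\mathbf e^j)-\phi(\mathbf z)$. Then $d_j\ge1$ for near $j$, and $0\le d_j\le1$ for far $j$. Moreover, for every set $T$ of far locations,*

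$$\sum_{j\in T}d_j\ \ge\ \phi(\mathbf z+\mathbf 1_T)-\phi(\mathbf z).$$

**Proof.** The bounds on $d_j$ follow from those on $Y_j$. Assume $T\ne\emptyset$, and let $D(\beta)=\sum_kz_kY_k(\beta)-\phi(\mathbf z)\ge0$. For each $j\in T$, choose $\beta_j$ with $d_j=D(\beta_j)+Y_j(\beta_j)$, and let $\beta^*$ be the largest of these values. Keeping only one of the terms $D(\beta_j)$, and using that each $Y_j$ is nonincreasing, we get

$$\sum_{j\in T}d_j\ge D(\beta^*)+\sum_{j\in T}Y_j(\beta^*)\ge\phi(\mathbf z+\mathbf 1_T)-\phi(\mathbf z).\qquad∎$$

## 3 The Approximation Threshold

### 3.1 Hardness of Approximation

**Theorem 1 (Hardness for a fixed interval).** *Fix $a\le1$, a rational $\rho>1$ and $\epsilon>0$. It is NP-hard to approximate* (RMCP) *within*

$$\inf_{c>1}\frac{h(ac)}{h(ac^\rho)}+\epsilon,$$

*even if every zone has the interval $[1,\rho]$ and the $u_{ij}$ take only three values.*

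We reduce from Label Cover. An instance is a biregular bipartite graph $(U,B,E)$ with a map $\pi_e:\Sigma\to\Lambda$ for each edge. A labeling $\sigma$ assigns elements of $\Sigma$ to $U$ and elements of $\Lambda$ to $B$. It satisfies $e=(w,b)$ if $\pi_e(\sigma(w))=\sigma(b)$.

For every $\xi>0$, there are finite alphabets for which it is NP-hard to distinguish the following cases (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity):

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a fraction $\xi$ of the edges.

By taking disjoint copies, we may assume that $|U|$ exceeds any given constant.

Fix an integer $k\ge2$. The locations are the pairs $(\mathbf w,\boldsymbol\tau)\in U^k\times\Sigma^k$, and $C=|U|^k$. A random *probe* at $b\in B$ consists of

- a uniform edge $e=(w,b)$ at $b$,
- a uniform position $l\in[k]$, and
- a uniform tuple $\mathbf w\in U^k$ subject to $w_l=w$.

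The probe gives the *color* $\pi_e(\tau_l)$ to each location $(\mathbf w,\boldsymbol\tau)$ with this tuple. Let $A\subseteq\Lambda$ contain each color independently with probability $1/k$, independently of all probes. A probe *activates* the locations to which it gives a color in $A$. If $b$ is uniform, biregularity implies that the tuple of a probe is uniform in $U^k$.

**Lemma 2 (Two probes rarely succeed together).** *For each $k$, there is $\xi>0$ such that the following holds in the No case. Let $|S|\le C$, let $b$ be uniform, and take two independent probes at $b$ with a common set $A$. Then both probes activate a location of $S$ with probability at most $3/k^2$.*

The proof is in Appendix A.1.

**Proof of Theorem 1.** By continuity, it suffices to consider $c>1$ with $\ln c$ rational. Fix such a $c$ and a small $\eta>0$. Choose an integer $L>0$ with $c^\rho e^{-\eta L}+e^{-\rho L}\le\eta$, and put

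$$r=\big\lceil c^\rho e^{(\rho-\eta)L}\big\rceil,\qquad k=\lceil r/\eta\rceil .$$

Then $re^{-\rho L}\le\eta$. Take $\xi$ from Lemma 2, and assume $|U|\ge r^2/\eta$. Let $L'=\lceil\ln(mk/\eta)\rceil$, where $m$ is the number of locations.

To generate a zone, draw a uniform $b$, independent probes numbered $0,\dots,r$ at $b$, and a set $A$. The demand of the zone is the probability of this outcome. There are polynomially many zones. Set

$$u_j=\begin{cases}\ln c&\text{if probe 0 activates } j,\\ -L&\text{if probe 0 does not activate } j\text{ but another probe does},\\ -L'&\text{otherwise.}\end{cases}$$

*Yes case.* Let $\sigma$ satisfy all edges, and open $\big(\mathbf w,(\sigma(w_1),\dots,\sigma(w_k))\big)$ for every $\mathbf w\in U^k$. With probability $1/k$, we have $\sigma(b)\in A$, and then each probe activates an open location. Independently of this event, the $r+1$ tuples are distinct with probability at least $1-r^2/|U|\ge1-\eta$.

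Suppose both events occur. For $\beta\le\rho-\eta$, the far locations contribute at least $re^{-\beta L}\ge c^\rho$. For $\beta\ge\rho-\eta$, the near location contributes at least $c^{\rho-\eta}$. Therefore

$$\mathrm{OPT}\ge\frac{1-\eta}{k}\,h(ac^{\rho-\eta}).$$

*No case.* Fix $S$ with $|S|\le C$, and let $N_t$ count the locations of $S$ activated by probe $t$. Then $\mathbb EN_t\le1/k$. We bound the share captured in a zone as follows.

- If $N_0=0$, the choice $\beta=\rho$ gives at most $e^{-\rho L}\sum_{t\ge1}N_t+\eta/k$.
- If $N_0\ge1$ and $N_1=\dots=N_r=0$, the choice $\beta=1$ gives at most $N_0h(ac)+\eta/k$.
- In all other zones, the share is at most 1. By Lemma 2, their total demand is at most $3r/k^2\le3\eta/k$.

Taking expectations gives $f^{\rm WC}(S)\le(h(ac)+5\eta)/k$. As $\eta\to0$, the ratio between the No bound and the Yes bound tends to $h(ac)/h(ac^\rho)$. ∎

These utilities can be realized by a metric. With $M=\max|u_{ij}|$, take $d_{i0}=3M$ and $d_{ij}=3M-u_{ij}$, and let all other distances be $2M$. All distances then lie in $[2M,4M]$, so the triangle inequality holds.

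**Corollary 1 (Limits on performance guarantees).** *The following tasks are NP-hard:*

1. *achieving the ratio $s+\epsilon$ for* (RMCP)*, for any fixed $s\le1/2$ and $\epsilon>0$;*
2. *achieving the ratio $0.624<1-1/e$ when $a=1$ and all intervals are $[1,8]$;*
3. *achieving any positive constant ratio for the robust MNL problem whose uncertainty sets are arbitrary segments.*

**Proof.** For (1), take $c$ close to 1 and then $\rho$ large. For (2), take $c=3/2$, which gives $h(c)/h(c^8)<0.6235$. For (3), apply (1) with $a$ small. ∎

### 3.2 A Matching Correlation Gap

We now fix one zone. Define $\hat f(S)=1$ if $S$ contains at least two near locations, and $\hat f(S)=f(S)$ otherwise. Thus $\hat f\ge f$.

**Theorem 2 (Independent rounding retains a fraction $s$).** *Assume $a\le1$. Let $(\lambda_S)$ be a probability distribution on the subsets of $[m]$. Let $R$ contain each $j$ independently with probability $x_j=\sum_{S\ni j}\lambda_S$. Then*

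$$\mathbb Ef(R)\ge s\sum_S\lambda_S\hat f(S).$$

Call a set *simple* if it contains exactly one near location, and let $p$ be the total probability of the simple sets. Let $\mathbf Z^1$ and $\mathbf Z^0$ be vectors of mutually independent Poisson variables with

$$\mathbb EZ^1_j=\sum_{S\ni j,\ S\text{ simple}}\lambda_S,\qquad \mathbb EZ^0_j=x_j-\mathbb EZ^1_j .$$

Put $\psi=\phi(\mathbf Z^1)$ if $Z^1_j\ge1$ for some near $j$, and $\psi=0$ otherwise. Then $\psi\in\{0\}\cup[1,\infty)$ and $\Pr(\psi\ge1)=1-e^{-p}$. The next lemma is the core of the argument.

**Lemma 3 (Contribution of the simple sets).**

$$\sum_{S\text{ simple}}\lambda_Sh(\phi(S))\ \le\ 2p\,\mathbb Eh(\psi)+(1-p)(1-e^{-p}).$$

**Proof.** Sort the simple sets in nonincreasing order of the advantage $u_\ell$ of their near location $\ell$. Lay them along $[0,p]$ in this order, giving $S$ an interval of length $\lambda_S$, and let $S(t)$ be the set at time $t$. Let copies of each $j\in S(t)$ arrive independently at rate 1.

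Let $\mathbf Z(t)$ count the arrivals up to time $t$, so that $\mathbf Z(p)$ has the law of $\mathbf Z^1$. Define $\psi(t)$ from $\mathbf Z(t)$ as above, and put

$$P=1-e^{-t},\qquad V=\mathbb Eh(\psi(t)),\qquad \Delta(t)=2tV+(1-t)P-\int_0^th(\phi(S(\tau)))\,d\tau .$$

We must show $\Delta(p)\ge0$. The function $V$ is Lipschitz. Except at finitely many times, $V'$ is the sum over $j\in S(t)$ of the expected increase in $h(\psi(t))$ caused by one more copy of $j$.

*Step 1: a differential inequality.* Fix $t>0$. Write $S(t)=\{\ell\}\cup T$ with $\ell$ near, and put $K=\phi(S(t))$ and $\delta=1/(1+K)$.

If $\psi(t)=0$, adding $\ell$ increases $h(\psi(t))$ by at least $1/2$.

Otherwise, by our ordering, $\mathbf Z(t)$ contains a near location whose advantage is at least $u_\ell$. Hence $\phi(\mathbf Z(t)+\mathbf 1_T)\ge K$. By Lemma 1, the increments of $\phi$ over $j\in S(t)$, each truncated at 1, sum to at least $K+1-\psi(t)$. Let $y=1/(1+\psi(t))$. An increment $d\in[0,1]$ increases $h$ by at least $dy^2/(1+y)$. Since $K+1-\psi(t)=1/\delta+1-1/y$, the increases in $h$ sum to at least

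$$J(y)=\frac{y^2/\delta+y^2-y}{1+y}.$$

The function $J$ is an affine function plus $(2+1/\delta)/(1+y)$, so it is convex. Let $\bar y\in(0,1/2]$ be the mean of $y$ conditional on $\psi(t)\ge1$. Then $V=P(1-\bar y)$, and Jensen's inequality gives

$$V'\ge\frac{1-P}{2}+PJ(\bar y).$$

Using $P'=1-P$ and $h(K)=1-\delta$, we obtain

$$\Delta'\ \ge\ \delta+2tPJ(\bar y)-2P\bar y .$$

Apply the arithmetic–geometric mean inequality to the two terms that involve $\delta$. With $\zeta=\sqrt{2/(1+\bar y)}$, this yields

$$\Delta'\ge2P\bar y\,H,\qquad H=\zeta\sqrt{t/P}-t(\zeta^2-1)-1.\tag{1}$$

*Step 2: two estimates.* We have $t/P=t/2+(t/2)\coth(t/2)$. The expansion $x\coth x=1+\sum_{n\ge1}2x^2/(x^2+n^2\pi^2)$ therefore gives, for $0<t\le1$,

$$(1+t/4)^2\ \le\ t/P\ \le\ 1+t/2+t^2/12.\tag{2}$$

Suppose first that $\bar y\le1/5$. The integral in $\Delta$ is at most $t$, so by (2),

$$\Delta\ \ge\ P\Big(1+\frac{3t}5-\frac tP\Big)\ \ge\ \frac{Pt(6-5t)}{60}.\tag{3}$$

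Suppose next that $\bar y\ge1/5$, so that $\zeta^2\in[4/3,5/3]$. Since $H$ is concave in $\zeta$, it is at least the smaller of its values at the two endpoints. By (2),

$$H\ \ge\ \min\{0.154-0.045t,\ 0.29-0.344t\}\ \ge\ \min\Big\{\frac19,\ \frac{5-6t}{18}\Big\}.\tag{4}$$

*Step 3: a barrier.* Define

$$\mu(t)=\begin{cases}t^2/60,&0\le t\le1/2,\\ 1/240,&1/2\le t\le5/6,\\ 1/240-(t-5/6)^2/9,&5/6\le t\le1.\end{cases}$$

This function is continuous, and it is nonnegative because $\mu(1)=1/240-1/324$. We use that $P\ge3t/4$ on $[0,1/2]$ and that $3/8\le P\le2/3$ on $[1/2,1]$.

The right side of (3) exceeds $t^2/60$ on $(0,1/2]$, and it is at least $1/160$ on $[1/2,1]$. So at any time with $\Delta<\mu$, we have $\bar y>1/5$. At such a time, (1) and (4) give

$$\Delta'\ge\frac t{30},\qquad \Delta'\ge0,\qquad \Delta'\ge\frac{5-6t}{27}$$

on the three respective intervals. The last bound uses $2P\bar y\le2/3$. In each case, $\Delta'\ge\mu'$.

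Thus the Lipschitz function $\Delta-\mu$ vanishes at 0 and has a nonnegative derivative at almost every point where it is negative. It is therefore never negative, and $\Delta(p)\ge\mu(p)\ge0$. ∎

For the remaining sets, we use only attraction that is present at every scale. Put $w_j=1$ for near $j$ and $w_j=aY_j(\beta^+)\le1$ for far $j$, and let $X=\sum_jw_jZ^0_j$.

**Lemma 4 (Contribution of the other sets).**

$$2\,\mathbb Eh(\psi+X)\ \ge\ 2p\,\mathbb Eh(\psi)+(1-p)(1-e^{-p})+\sum_{S\text{ not simple}}\lambda_S\hat f(S).$$

The proof is in Appendix A.2.

**Proof of Theorem 2.** For a simple set, $\hat f(S)=h(a\phi(S))\le h(\phi(S))$. Lemmas 3 and 4 therefore give

$$2\,\mathbb Eh(\psi+X)\ge\sum_S\lambda_S\hat f(S).\tag{5}$$

Let $\mathbf Z=\mathbf Z^1+\mathbf Z^0$. We claim that

$$f(\mathbf Z)\ge2s\,h(\psi+X).\tag{6}$$

If $\mathbf Z$ contains no near location, then $\psi=0$ and $a\phi(\mathbf Z)\ge X$, so (6) follows from $2s\le1$. Otherwise, $t=\psi+X\ge1$, and superadditivity gives $\phi(\mathbf Z)\ge t$. The ratio $h(at)/h(t)=a(1+t)/(1+at)$ is nondecreasing in $t$ and equals $2s$ at $t=1$. This proves (6).

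Finally, every concave function $g$ on the nonnegative integers satisfies $g(n)\le g(0)+n(g(1)-g(0))$. Hence replacing a Poisson coordinate of mean $x_j\le1$ by a Bernoulli coordinate of the same mean cannot decrease the expectation of the concave function $f$. Doing so for every coordinate gives $\mathbb Ef(R)\ge\mathbb Ef(\mathbf Z)$. The theorem follows from (5) and (6). ∎

## 4 Robust Algorithms

### 4.1 Rounding a Configuration Program

**Theorem 3 (Optimal approximation).** *Fix $a\le1$ and $\epsilon>0$. For arbitrary intervals, a randomized polynomial-time algorithm for* (RMCP) *returns a set $S$ with $|S|\le C$ and $\mathbb Ef^{\rm WC}(S)\ge(s-\epsilon)\,\mathrm{OPT}$.*

To apply Theorem 2, we need to optimize over distributions on sets. The next lemma, proved in Appendix A.3, represents the relevant sets as paths.

**Lemma 5 (Path representation).** *Fix $\eta=1/N$ for an integer $N\ge4$. For each zone, one can build in polynomial time an acyclic network whose arcs carry values and may select locations. No path selects a location twice, and the following hold.*

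1. *A source–sink path that selects the set $T$ has value at most $\hat f(T)$.*
2. *For every $S$, some source–sink path selects a subset of $S$ and has value at least $(1-3\eta)f(S)$.*

**Algorithm 1: Configuration rounding**

1. Solve the following linear program. Choose $\mathbf x\in[0,1]^m$ with $\sum_jx_j\le C$, and a unit flow in the network of each zone. In each zone, the total flow on arcs selecting $j$ must be at most $x_j$. Maximize the sum of the arc values times the flows, weighted by the demands.
2. Put each $j$ in $R$ independently with probability $(1-\eta)x_j$.
3. Return $R$ if $|R|\le C$, and return $\emptyset$ otherwise.

**Proof of Theorem 3.** Take $\eta\le\epsilon/3$. Choose a constant $C_0$ such that $Ce^{-\eta^2C/2}\le s\eta$ for all $C\ge C_0$. If $C<C_0$, enumerate the feasible sets. Otherwise, run Algorithm 1.

By Lemma 5(2), the linear program has value at least $(1-3\eta)\mathrm{OPT}$. In each zone, a path decomposition of the flow gives a distribution on sets with marginals at most $\mathbf x$. Mix it with the empty set, giving the latter probability $\eta$. Lemma 5(1), Theorem 2 and monotonicity then give

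$$\mathbb Ef^{\rm WC}(R)\ge s(1-\eta)(1-3\eta)\mathrm{OPT}\ge(s-2\eta)\mathrm{OPT}.$$

It remains to bound the loss in Step 3. In every zone, $s f(S)\le\sum_{j\in S}f(\{j\})$. Indeed, a near location alone captures at least $s$, and $f$ is subadditive on sets of far locations, for which $\beta^+$ is always a minimizer. Hence $f^{\rm WC}(S)\le|S|\,\mathrm{OPT}/s$.

Since $\mathbb E|R|\le(1-\eta)C$, the Chernoff bound gives

$$\mathbb E\big[|R|\,\mathbb 1\{|R|>C\}\big]=\sum_j\Pr(j\in R)\Pr(|R\setminus\{j\}|\ge C)\le C\big(e^\eta(1-\eta)\big)^C\le Ce^{-\eta^2C/2}.$$

So Step 3 loses at most $\eta\,\mathrm{OPT}$ in expectation. ∎

Together with Corollary 1, this shows that $s$ is the supremum of the ratios achievable in randomized polynomial time, unless NP = RP.

### 4.2 The Greedy Heuristic

The greedy heuristic adds, $C$ times, a location with the largest increase in $f^{\rm WC}$. It is the first phase of the local search of Dam et al. (2023). We do not analyze the later phases.

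**Theorem 4 (Exact guarantee of the greedy heuristic).** *Let $a=1$. The infimum, over all instances of* (RMCP)*, of the ratio between the greedy value and* OPT *is $\frac34(1-e^{-2/3})$.*

The guarantee rests on the following substitute for submodularity.

**Lemma 6 (Sum of marginal gains).** *If $a=1$, then in each zone and for all sets $R$ and $S$,*

$$\sum_{j\in S\setminus R}\big[f(R\cup\{j\})-f(R)\big]\ \ge\ \tfrac12f(S)-\tfrac23f(R).$$

**Proof.** Write $t=\phi(R)$ and $y=1/(1+t)$. If $S\setminus R$ has no near location, Lemma 1 and the concavity of $h$ show that the left side is at least $f(R\cup S)-f(R)\ge\max\{0,f(S)-f(R)\}$. This suffices.

Each near location in $S\setminus R$ contributes at least $y^2/(1+y)$, while the right side is at most $(4y-1)/6$. One such location suffices if $t\ge1$, because $(1-2y)(1-y)\ge0$. Two always suffice, because $8y^2-3y+1\ge0$.

In the remaining case, $t<1$, so $R$ has only far locations, and $S$ has exactly one near location $\ell$. Put $Y=Y_\ell(\beta^+)$, and let $F$ be the sum of $Y_j(\beta^+)$ over the far locations of $S\setminus R$. These locations contribute at least $h(t+F)-h(t)$. Moreover,

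$$f(S)\le h(Y+t+F)\le h(Y+t)+h(t+F)-h(t).$$

It is therefore enough to prove

$$f(R\cup\{\ell\})\ \ge\ \tfrac12h(Y+t)+\tfrac13h(t).\tag{7}$$

Suppose $Yt\ge1$. At $\beta=\theta\beta^+$ with $\theta\in[0,1]$, the total attraction of $R\cup\{\ell\}$ is at least $Y^\theta+t^\theta\ge2$. So the left side of (7) is at least $2/3$, and the right side is at most $1/2+1/6$.

Suppose $Yt<1$. Then $1-h(Y+t)\ge t/(1+t+t^2)\ge\frac23h(t)$. So the right side of (7) is at most $1/2$, and the left side is at least $1/2$. ∎

**Proof of Theorem 4.** Let $V_t$ be the greedy value after $t$ steps. Summing Lemma 6 over the zones, with $S$ optimal, gives $V_{t+1}-V_t\ge\frac1C\big(\frac12\mathrm{OPT}-\frac23V_t\big)$. Hence

$$V_C\ge\tfrac34\Big(1-\big(1-\tfrac2{3C}\big)^C\Big)\mathrm{OPT}\ge\tfrac34(1-e^{-2/3})\,\mathrm{OPT}.$$

For tightness, let $k$ be large, $K=\lfloor\sqrt k\rfloor$ and $C=k+K$. Define $\Omega_0=0$ and, for $t\in[C]$,

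$$\omega_t=\frac{1-\frac23\Omega_{t-1}}{k-1},\qquad \Omega_t=\Omega_{t-1}+\omega_t .$$

The numbers $\omega_1,\dots,\omega_C$ are positive and strictly decreasing, and $\Omega_C\to\frac32(1-e^{-2/3})<1$ as $k\to\infty$. Put $\omega_0=1-\Omega_C$.

The zones are the pairs $(l,t)\in[k]\times\{0,\dots,C\}$, each with demand $\omega_t/k$ and interval $[0,1]$. The locations are $o_1,\dots,o_k$, decoys $g_1,\dots,g_C$, and $K$ auxiliary locations. In zone $(l,t)$, the advantage is

- $L^2$ for $o_l$,
- $0$ for $g_t$, if $t\ge1$,
- $-L$ for each auxiliary location, and
- $-L^4$ for every other location.

Let $L\to\infty$. If $o_l$ is closed, then $\phi$ tends to 1 or 0 according to whether $g_t$ is open. If $o_l$ is open, then $\phi$ tends to the number of open locations among $o_l$, $g_t$ and the auxiliary ones. To see the latter, take $\beta=L^{-3}$ for the upper bound, and split the interval at $L^{-3/2}$ for the lower bound.

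In this limit, suppose that exactly $g_1,\dots,g_{t-1}$ are open. An auxiliary location gains nothing, and each $o_l$ gains $\frac1k(\frac12-\frac13\Omega_{t-1})<\omega_t/2$. The unique best choice is $g_t$, which gains $\omega_t/2$. So for large $L$, the greedy heuristic opens all the decoys, and its value tends to $\Omega_C/2$. Opening $o_1,\dots,o_k$ and the auxiliary locations gives a value tending to $h(K+1)$. Letting $k\to\infty$ completes the proof. ∎

## 5 Conclusion

Uncertainty in a single MNL parameter per zone makes some locations complements, and it lowers the approximation threshold of the MCP from $1-1/e$ to $1/2$, unless NP = RP. A brand disadvantage lowers it further, to the share $s$. These thresholds are reached, up to any fixed $\epsilon$, by rounding a configuration program. For $s=1/2$, the greedy heuristic guarantees only about $0.365$.

We have not determined the threshold for a brand advantage ($a>1$), or whether Theorem 1 is tight for a given finite $\rho$. The hardness results apply to the GEV family, since it contains MNL. Theorem 2, however, uses the additivity of MNL attractions, and its extension to nested logit remains open.

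## References

Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. (2012). Price of correlations in stochastic optimization. *Operations Research* 60(1).

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3).

Barman, S., Fawzi, O., and Fermé, P. (2021). Tight approximation guarantees for concave coverage problems. *STACS*. arXiv:2010.00970.

Benati, S., and Hansen, P. (2002). The maximum capture problem with random utilities: Problem formulation and algorithms. *European Journal of Operational Research* 143(3).

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.

Dam, T. T., Ta, T. A., and Mai, T. (2022). Submodularity and local search approaches for maximum capture problems under generalized extreme value models. *European Journal of Operational Research* 300(3). arXiv:2102.05754.

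Dam, T. T., Ta, T. A., and Mai, T. (2023). Robust maximum capture facility location under random utility maximization models. *European Journal of Operational Research* 310(3). Statement numbers refer to arXiv:2110.08497.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

Feige, U., and Kilian, J. (2000). Two-prover protocols: Low error at affordable rates. *SIAM Journal on Computing* 30(1).

Fleischer, L., Goemans, M. X., Mirrokni, V. S., and Sviridenko, M. (2011). Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research* 36(3).

Freire, A. S., Moreno, E., and Yushimito, W. F. (2016). A branch-and-bound algorithm for the maximum capture problem with random utilities. *European Journal of Operational Research* 252(1).

Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. (2008). Robust submodular observation selection. *Journal of Machine Learning Research* 9.

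Le, B. L., Mai, T., Ta, T. A., Ha, M. H., and Vu, D. M. (2024). Competitive facility location under cross-nested logit customer choice model: Hardness and exact approaches. arXiv:2408.02925.

Ljubić, I., and Moreno, E. (2018). Outer approximation and submodular cuts for maximum capture facility location problems with random utilities. *European Journal of Operational Research* 266(1).

Martin, R. K., Rardin, R. L., and Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research* 38(1).

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27(3).

## Appendix A: Proofs

### A.1 Proof of Lemma 2

Let $n(\mathbf w)$ be the number of locations of $S$ with tuple $\mathbf w$. Its mean over $U^k$ is at most 1. Put $g=\min\{1,n/k\}$, so that $\mathbb Eg^2\le\mathbb Eg\le1/k$.

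Let $\mathbf w^0,\mathbf w^1$ be the tuples of the two probes, and let $\Gamma_0,\Gamma_1$ be the sets of colors that they give to locations of $S$. If these sets are disjoint, then, given the probes, they meet $A$ independently. The probability in question is therefore at most

$$\mathbb E\big[g(\mathbf w^0)g(\mathbf w^1)\big]+\Pr(\Gamma_0\cap\Gamma_1\ne\emptyset).$$

For the first term, let $g_l(w)=\mathbb E[g(\mathbf w)\mid w_l=w]$ and $\bar g=\frac1k\sum_lg_l$. The functions $g_l(w_l)-\mathbb Eg$ are the projections of $g-\mathbb Eg$ onto mutually orthogonal subspaces. By convexity and Bessel's inequality,

$$\operatorname{Var}\bar g\le\frac1k\sum_l\operatorname{Var}g_l\le\frac1k\operatorname{Var}g\le\frac1{k^2}.$$

Let $w,w'\in U$ be the endpoints of the edges of the two probes. Each is uniform in $U$. The first term equals $\mathbb E[\bar g(w)\bar g(w')]$, which by Cauchy–Schwarz is at most $\mathbb E\bar g^2\le2/k^2$.

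For the second term, label the vertices independently at random.

- A vertex $w\in U$ draws a uniform position $l$, a uniform tuple $\mathbf w$ with $w_l=w$, and a uniform location $(\mathbf w,\boldsymbol\tau)$ of $S$ with that tuple. It takes the label $\tau_l$.
- A vertex $b\in B$ draws a probe and a uniform location of $S$ with the probe's tuple. It takes the color of that location.

If no such location exists, the label is arbitrary. On a uniform edge $(w,b)$, these choices form two independent probes at a uniform $b$. If their color sets intersect and both tuples have $n\le D$, the edge is satisfied with probability at least $D^{-2}$. The No assumption and Markov's inequality give

$$\Pr(\Gamma_0\cap\Gamma_1\ne\emptyset)\le D^2\xi+2/D.$$

This is at most $1/k^2$ for $D=4k^2$ and $\xi=1/(32k^6)$. ∎

### A.2 Proof of Lemma 4

Write $\bar p=1-p$. If $\bar p=0$, the claim is an equality, so assume $\bar p>0$. For a set $S$ that is not simple, let $X_S=\sum_{j\in S}w_jN_j$, where the $N_j$ are Poisson variables of mean $\bar p$, independent of each other and of $\psi$. For $r\in(0,1)$, convexity of the exponential gives

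$$\mathbb Er^X=\exp\Big(-\sum_{S\text{ not simple}}\lambda_S\sum_{j\in S}(1-r^{w_j})\Big)\le\sum_{S\text{ not simple}}\frac{\lambda_S}{\bar p}\,\mathbb Er^{X_S}.$$

Since $h(t)=\int_0^1(1-r^t)\,dr$, it follows that $\mathbb Eh(\psi+X)$ is at least the corresponding average of $\mathbb Eh(\psi+X_S)$. It thus suffices to show, for each such $S$, that

$$e^{-p}\,\mathbb Eh(X_S)+\mathbb E\big[\mathbb 1\{\psi\ge1\}\,T(\psi)\big]\ \ge\ \tfrac12\bar p\hat f(S),\tag{8}$$

where $T(t)=\mathbb Eh(t+X_S)-h(t)+\bar p\,(h(t)-\frac12)$.

If $S$ has at least two near locations, delete all its members except two near ones. This can only decrease the left side of (8). Let $n=\sum_{j\in S}w_j$ and $b=\min\{1,n\}$, so that $w_j\le b$ on $S$. For $t\ge0$ and $y=1/(1+t)$, the Poisson identity $\mathbb E[N_jg(N_j)]=\bar p\,\mathbb Eg(N_j+1)$ and Jensen's inequality give

$$\mathbb Eh(t+X_S)-h(t)=\bar py\sum_{j\in S}w_j\,\mathbb E\frac1{1+t+w_j+X_S}\ \ge\ \frac{\bar p\,ny^2}{1+y(b+\bar pn)}.\tag{9}$$

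We also use that, for $y\le1/2$ and $\theta\in[0,1]$,

$$\theta y^2+\tfrac12-y\ \ge\ \theta\big(y^2-y+\tfrac12\big)\ \ge\ \theta/4.\tag{10}$$

*Case 1: $S$ has no near location.* Here $\hat f(S)=h(n)$. Considering $n\le1$ and $n\ge1$ separately shows that $1+b+\bar pn\le(1+n)(1+\bar p/2)$. So (9) at $t=0$ gives

$$\mathbb Eh(X_S)\ge\frac{\bar p\hat f(S)}{1+\bar p/2}\ge\bar p\hat f(S)\,e^{-2\bar p/3}.$$

For $t\ge1$, we have $y(b+\bar pn)\le n$. Then (9) and (10) give $T(t)\ge\bar p\hat f(S)/4$.

*Case 2: $S$ consists of two near locations.* Here $\hat f(S)=1$, and $X_S$ is Poisson with mean $2\bar p$. By the equality in (9), and by Jensen's inequality for the density $2r$ on $[0,1]$,

$$\mathbb Eh(X_S)=\bar p\int_0^12r\,e^{-2\bar p(1-r)}\,dr\ge\bar p\,e^{-2\bar p/3}.$$

For $t\ge1$, the right side of (9) is at least $4\bar py^2/(3+2\bar p)$. By (10), $T(t)\ge\bar p/4$ if $\bar p\le1/2$, and $T(t)\ge\bar p/5$ always.

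In both cases, the left side of (8) is at least $\bar p\hat f(S)$ times a factor that we now bound. If $\bar p\le1/2$, the factor is

$$e^{-1+\bar p/3}+\frac{1-e^{-p}}4\ \ge\ 0.367\Big(1+\frac{\bar p}3\Big)+0.157(1-\bar p)\ >\ \frac12 .$$

If $\bar p>1/2$, then $p<1/2$, and the factor is

$$e^{-2/3-p/3}+\frac{1-e^{-p}}5\ \ge\ 0.513\Big(1-\frac p3\Big)+0.156p\ >\ \frac12 .$$

Here we used $e^x\ge1+x$ and the chords of the concave function $1-e^{-p}$ on $[0,1]$ and $[0,1/2]$. This proves (8). ∎

### A.3 Proof of Lemma 5

The network is a parallel union of blocks. The first arc of each block carries its value, and all other arcs have value zero. One block selects nothing and has value 0. For each pair of near locations, one block selects that pair and has value 1. These blocks handle the empty set and all sets with at least two near locations.

Any other set $S$ satisfies $\phi(\{j\})\le\phi(S)\le m\,\phi(\{j\})$, where $j$ is a member of $S$ with the largest advantage. So the polynomial-size grid

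$$\big\{\phi(\{j\})(1+\eta)^k:\ j\in[m],\ k\in\mathbb Z,\ 0\le k\le\log_{1+\eta}m\big\}$$

contains a number $K$ with $\phi(S)/(1+\eta)\le K\le\phi(S)$. For each $K$ in the grid, put $\delta=\eta K/m$ and create the following blocks, all of value $h(a(1-2\eta)K)$.

*A block without a near location.* Its paths select the sets $T$ of far locations with

$$\sum_{j\in T}\lceil Y_j(\beta^+)/\delta\rceil\ge mN.$$

This inequality holds if $\phi(T)\ge K$, and it implies $\phi(T)\ge(1-\eta)K$.

*A block for each near location $\ell$.* For $r\in[N]$, let $\beta_r$ be the largest point of the interval with $Y_\ell(\beta_r)\le r\eta K$, if there is one. The paths select $\{\ell\}\cup T$, where $T$ is a set of far locations with

$$\sum_{j\in T}\lceil Y_j(\beta_r)/\delta\rceil\ge m(N-r)\qquad\text{whenever }\beta_r\text{ exists}.$$

These inequalities hold if $\phi(\{\ell\}\cup T)\ge K$. Conversely, suppose they hold, and take any $\beta$ in the interval with $Y_\ell(\beta)\le K$. For $r=\lceil Y_\ell(\beta)/(\eta K)\rceil$, we have $\beta\le\beta_r$. Hence

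$$Y_\ell(\beta)+\sum_{j\in T}Y_j(\beta)\ \ge\ (r-1)\eta K+(1-r\eta-\eta)K=(1-2\eta)K.$$

The same bound is immediate when $Y_\ell(\beta)>K$. Thus $\phi(\{\ell\}\cup T)\ge(1-2\eta)K$.

Each block imposes at most $N$ covering inequalities with nonnegative integer coefficients and right sides at most $mN$. To realize it as a network, scan the far locations in order and record the partial sums, truncated at the right sides. This takes at most $(m+1)(mN+1)^N$ nodes.

Property (1) follows from the lower bounds on $\phi$ just proved. Property (2) follows from $(1-2\eta)/(1+\eta)\ge1-3\eta$ and the concavity of $h$. ∎

For readability, we have treated exponentials as exact. The thresholds $Y_\ell(\beta_r)/K$, the truncated ratios $Y_j(\beta_r)/K$, and the objective values divided by $\max_jf^{\rm WC}(\{j\})$ are needed only to inverse-polynomial accuracy. The resulting errors are absorbed by taking a smaller $\eta$ in Theorem 3.
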